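\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Nonconcavity Bounds for the Hamiltonian in Regime-Switching Control with State-Independent Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far from concave the Hamiltonian can be at an optimal control when the data are only Lipschitz in the state. The model is a control-affine regime-switching diffusion in $\R^n$. Its volatility does not depend on the state and has a constant control coefficient in each regime. Let $D(r)$ be the largest mean positive second difference of the Hamiltonian at interior values of an optimal control, over constant increments of size at most $r$ that change the volatility by a matrix of rank at most one. We prove that
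\[
\int_0\Big(\frac{D(r)}{r}\Big)^{n+1}\frac{dr}{r}<\infty .
\]
This necessary condition involves no adjoint process. Every monotone rate that it allows is reached by a problem with one Brownian motion, no control constraint and a convex $C^1$ terminal cost, so the exponent $n+1$ is sharp. For increments of rank two or more there is no such bound. We give three examples to illustrate the results.
\end{abstract}

\section{Introduction}
The stochastic maximum principle (SMP) differs from its deterministic ancestor in one basic respect. When the control enters the volatility, an optimal control need not maximize the Hamiltonian $H$. The Hamiltonian may even be strictly convex in the control and have its minimum there, see Yong-Zhou \cite[Example 3.3.1]{YZ}.

There are two established responses. Peng \cite{Peng} restores the maximum condition by adding a quadratic term to $H$, and requires two derivatives in the state. The other response is to ask only for stationarity. Li-Zheng \cite{LZ} work in the regime-switching model of Donnelly \cite{Don}, with a convex control set $U$ and data that are Lipschitz in the control, and prove the weak SMP
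\begin{equation}\label{weak}
0\in\partial_u(-H)(t,\bar x(t),\bar u(t),\alpha(t-),\bar p(t),\bar q(t))+N_U(\bar u(t)),
\end{equation}
where the gradient and the normal cone are Clarke's. Frankowska-Zhang-Zhang \cite{FZZ} obtain stationarity on closed control sets for data that are differentiable in the control. Both papers assume that the costs have Lipschitz gradients in the state. Rougher state dependence is treated by Mezerdi \cite{Mez}, Bahlali-Djehiche-Mezerdi \cite{BDM} and Menoukeu-Pamen and Tangpi \cite{MT}, for uncontrolled volatility. Bonalli-Bonnet \cite{BB} allow a nonsmooth risk measure and controlled volatility when the set of drift-volatility pairs is convex.

A distinctive feature of \cite{LZ} is that the Hamiltonian may be both nonsmooth and nonconcave in the control, and that paper proposes locally Lipschitz coefficients as a next step. Condition \eqref{weak}, however, cannot see nonconcavity. At an interior point it accepts $H=|u|$ as readily as $H=-|u|$. This raises the question of which nonconcave Hamiltonians really occur at optimal controls. For a control-affine system the natural quantity to examine is
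\[
\Delta(t,v)=H(\bar u(t)+v)+H(\bar u(t)-v)-2H(\bar u(t)),
\]
because the adjoint variables cancel from it. In deterministic control, Pontryagin's principle gives $\Delta\le0$. For twice differentiable data, Peng's principle gives $\Delta^+=O(|v|^2)$. For controlled volatility and Lipschitz data we know of no earlier bound beyond the trivial $\Delta^+=O(|v|)$.

The main contribution of this paper is a sharp bound for such data. We assume that the system is affine in the control, and that the volatility is independent of the state and has a constant control coefficient in each regime. We consider the times at which $\bar u(t)$ is interior to $U$. Let $D(r)$ be the supremum of the mean of $\Delta(t,v)^+$ over those $|v|\le r$ that change the volatility by a matrix of rank at most one. If the state or the Brownian motion is scalar, every $v$ qualifies. We prove that $D(r)/r$ belongs to $L^{n+1}(dr/r)$ near zero, and we construct problems that reach every monotone rate in this class. In particular, a lower bound
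\[
D(r)\ge \frac{r}{(\log (1/r))^{\beta}}\qquad\text{for all small }r
\]
is possible at an optimal control if and only if $\beta>1/(n+1)$.

Three features of the result deserve mention. Firstly, the gain over the trivial bound does not come from any smoothness of the data. It holds for the terminal cost $|x|$, and assuming that the terminal cost is convex and $C^1$ does not improve it. Secondly, the exponent depends on the dimension of the state. It comes from the volume of a spherical cap. Thirdly, the rank condition is essential. Along an increment of rank two, the Hamiltonian can be $|u|$ at the unique optimal control $\bar u=0$. We also prove the same sharp bound for the failure of the maximum condition itself, in a regime where the drift is uncontrolled and an optimal control driven only by the chain switches the noise off. That result allows a nonconvex $U$ and a volatility that is nonsmooth in the control.

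The proofs use several known ideas. Rapid oscillation of the volatility creates a new independent noise, as in the theory of relaxed controls \cite{ENJ} and the limit theorems of Rootz\'en \cite{Roo}. The passage between martingale inequalities and special functions is Burkholder's method \cite{Bur}. We use the enlarged generalized gradients of Goldstein \cite{Gol}, and the device of adding a ball to a convex body, which goes back to Dudley \cite{Dud} and Bronshtein-Ivanov \cite{BI}. It is classical that the $L^1$ norm of a real martingale does not control its integrand, and that conformal martingales behave better \cite{GS}. The analytic counterpart is Ornstein's non-inequality \cite{Orn}, which Kirchheim-Kristensen \cite{KK} derive from directional convexity. Our theorems give a sharp quantitative form of this failure for stochastic integrals (Remark \ref{martingale}).

Section 2 describes the model, Section 3 states the main theorems, and Section 4 contains the examples. Section 5 prepares the probabilistic and geometric tools, including the extremal construction. The main theorems are proved in Section 6, and Section 7 lists what remains open.

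\section{Problem Formulation}
We use the probabilistic setting of \cite{LZ}. On a complete probability space $(\Omega,\mathcal F,\mathbb P)$, let $W$ be an $m$-dimensional Brownian motion and $\alpha$ an independent continuous time Markov chain with finite state space $I$. Let $\{\mathcal F_t\}$ be the completed filtration they generate. Matrices carry the Euclidean norm.

Let $U\subset\R^k$ be nonempty and closed. A control is admissible if it is previsible, takes values in $U$ and satisfies $\E\int_0^T|u|^4dt<\infty$. The state equation and the cost are
\begin{gather}
dx(t)=b(t,x(t),u(t),\alpha(t-))\,dt+\sigma(t,u(t),\alpha(t-))\,dW(t),\qquad x(0)=x_0\in\R^n,\label{state}\\
J(u)=\E\Big[\int_0^Tf(t,x(t),u(t),\alpha(t))\,dt+h(x(T),\alpha(T))\Big].\label{cost}
\end{gather}
Note that $\sigma$ does not depend on $x$. The data are Borel functions, and there is a constant $K$ such that the following hold for all $t\in[0,T]$, $i\in I$, $x,\hat x\in\R^n$ and $u,\hat u\in U$.
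\begin{enumerate}
\item[\textbf{(A1)}] $|b(t,0,u,i)|+|\sigma(t,u,i)|\le K(1+|u|)$, and
\[
|b(t,x,u,i)-b(t,\hat x,\hat u,i)|+|\sigma(t,u,i)-\sigma(t,\hat u,i)|\le K(|x-\hat x|+|u-\hat u|).
\]
\item[\textbf{(A2)}] $|f(t,0,u,i)|\le K(1+|u|^2)$, and
\begin{align*}
|f(t,x,u,i)-f(t,\hat x,\hat u,i)|&\le K(1+|x|+|\hat x|+|u|+|\hat u|)(|x-\hat x|+|u-\hat u|),\\
|h(x,i)-h(\hat x,i)|&\le K(1+|x|+|\hat x|)|x-\hat x|.
\end{align*}
\end{enumerate}
No derivative is assumed to exist. Under these conditions \eqref{state} has a unique solution and \eqref{cost} is finite. A pair $(\bar x,\bar u)$ is optimal if $\bar u$ minimizes $J$ over all admissible controls. Our first theorem also uses the next assumption.
\begin{enumerate}
\item[\textbf{(A3)}] $b=b_0(t,x,i)+b_1(t,x,i)u$ with $b_1$ bounded, and $\sigma=\sigma_0(t,i)+S_iu$ with linear maps $S_i:\R^k\to\R^{n\times m}$.
\end{enumerate}

\section{Nonconcavity of the Hamiltonian}
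In this section we state the main results. The Hamiltonian is
\[
H(t,x,u,i,p,q)=-f(t,x,u,i)+b(t,x,u,i)^\intercal p+\tr\big(\sigma(t,u,i)^\intercal q\big).
\]
Given an optimal pair, write $\bar f(t,u)=f(t,\bar x(t),u,\alpha(t-))$. Under \textbf{(A3)}, whatever the values of $p$ and $q$, the second difference of $H$ at $\bar u(t)$ equals
\begin{equation}\label{Delta}
\Delta(t,v)=2\bar f(t,\bar u(t))-\bar f(t,\bar u(t)+v)-\bar f(t,\bar u(t)-v).
\end{equation}
For a subspace $\cE\subset\R^n$ put
\[
\cR(\cE)=\{e\eta^\intercal:\ e\in\cE,\ \eta\in\R^m,\ |\eta|=1\}.
\]
Thus $\cR(\R^n)$ is the set of matrices of rank at most one. It is all of $\R^{n\times m}$ if $n=1$ or $m=1$.

\begin{theorem}\label{main}
(Bound on Nonconcavity) Let \textbf{(A1)}--\textbf{(A3)} hold and let $(\bar x,\bar u)$ be optimal. Fix $i\in I$, $r_0\in(0,1]$ and a subspace $\cE\subset\R^n$ of dimension $d\ge1$. Let $A\subset\Omega\times[0,T]$ be the set on which $\alpha(t-)=i$ and the closed ball of radius $r_0$ about $\bar u(t)$ lies in $U$. For $r\le r_0$ define
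\[
D(r)=\sup\Big\{\E\int_0^T\one_A\,\Delta(t,v)^+dt:\ v\in\R^k,\ |v|\le r,\ S_iv\in\cR(\cE)\Big\}.
\]
Then
\begin{equation}\label{test}
\int_0^{r_0}\Big(\frac{D(r)}r\Big)^{d+1}\frac{dr}r<\infty .
\end{equation}
\end{theorem}

For $d=1$ the integral is $\int D(r)^2r^{-3}dr$, which has the form of the Marcinkiewicz integral from the theory of differentiation \cite{SZ}. Theorem \ref{main} has the following pointwise consequence.

\begin{corollary}\label{corner}
Let \textbf{(A1)}--\textbf{(A3)} hold and let $(\bar x,\bar u)$ be optimal. For a.e.\ $t$, almost surely on $\{\bar u(t)\in\operatorname{int}U\}$, we have
\[
\bar f'(t,\bar u(t);v)+\bar f'(t,\bar u(t);-v)\ge0
\]
for every $v$ such that $\rank S_{\alpha(t-)}v\le1$ and these one-sided directional derivatives in $u$ exist.
\end{corollary}

The next theorem bounds first differences and does not use \textbf{(A3)}. The structure it assumes is that of \cite[Example 3.3.1]{YZ} and of the second regime in the last example of \cite{LZ}.

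\begin{theorem}\label{onesided}
(Bound on the Failure of the Maximum Condition) Let \textbf{(A1)} and \textbf{(A2)} hold, and let $(\bar x,\bar u)$ be optimal with $\bar u$ previsible for the filtration of $\alpha$. Suppose that in some regime $i$ the drift does not depend on $u$, the volatility is a function $\sigma_i(u)$ of $u$ alone, and $\bar u$ equals a constant $u_*$ with $\sigma_i(u_*)=0$. For a subspace $\cE$ of dimension $d\ge1$ define
\[
D_1(r)=\sup\Big\{\E\int_0^T\one_{\{\alpha(t-)=i\}}\big[\bar f(t,u_*)-\bar f(t,u)\big]dt:\ u\in U,\ |u-u_*|\le r,\ \sigma_i(u)\in\cR(\cE)\Big\}.
\]
Then $D_1$ satisfies \eqref{test} with $r_0=1$.
\end{theorem}

The bracket in the definition of $D_1$ is $H(u)-H(u_*)$ evaluated at $q=0$ and any $p$. Our last theorem shows that neither bound can be improved.

\begin{theorem}\label{sharp}
(Sharpness) Let $\gamma:(0,1]\to(0,\infty)$ be nondecreasing. Take one regime, $T=1$ and $x_0=0$, and consider either of the following cases.
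\begin{enumerate}
\item[(a)] $n\ge1$, $m=1$, $U=\R^n$, $dx=u\,dW$, and $\int_0^1\gamma(r)^{n+1}\,dr/r<\infty$.
\item[(b)] $S\in\R^{n\times m}$ has rank at least two, $U=\R$, $dx=uS\,dW$, and $\gamma(0+)=0$.
\end{enumerate}
Then there are an even Lipschitz function $G\ge0$ with $G(0)=0$ and
\begin{equation}\label{rate}
\max_{|u|\le r}G(u)\ge r\gamma(r)\qquad\text{for all small }r,
\end{equation}
and an even convex $C^1$ function $h$ satisfying \textbf{(A2)}, such that $\bar u=0$ is the unique minimizer of
\[
J(u)=\E\Big[-\int_0^1G(u(t))\,dt+h(x(1))\Big].
\]
In case (b), if $h$ is not required to be differentiable at $0$, one can take $G(u)=|u|$.
\end{theorem}

\begin{remark}
In these problems $\bar x=0$. When $h$ is $C^1$ the adjoint equation of \cite{LZ} has the zero solution, so the Hamiltonian along the optimal pair is exactly $G$. In case (a), with $\cE=\R^n$, we have $D(r)=2D_1(r)=2\max_{|u|\le r}G(u)$. The gradient of $h$ is in general not Lipschitz. If it were, constant controls would give $G(u)\le C|u|^2$. The examples therefore concern the extension of \cite{LZ} to rougher data.
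\end{remark}

\section{Examples}
We give three examples. The first two have a single regime, $T=1$ and $x_0=0$.

\subsection{Examples without Regime-Switching}
\begin{example}(Stationary but never optimal)
Let $n=m=1$, $dx=u\,dW$, $U=[-1,1]$ and
\[
f(u)=-|u|\big(\log(e/|u|)\big)^{-\beta},\qquad f(0)=0,\qquad 0\le\beta\le\tfrac12 .
\]
If $h$ is $C^1$ with $h'(0)=0$, then $\bar u=0$ satisfies \eqref{weak}. For $\beta>0$ the Hamiltonian is even $C^1$ in $u$, with zero derivative at $0$. But $D(r)=2r(\log(e/r))^{-\beta}$ violates \eqref{test}. Hence $\bar u=0$ is not optimal for any terminal cost satisfying \textbf{(A2)}. This includes $h(x)=K|x|$, however large $K$ is.

Now take $\beta=0$ and let $x$ and $W$ be two-dimensional, with $u$ still scalar. The proof of Theorem \ref{sharp}(b) shows that $\bar u=0$ is then optimal for $h(x)=\frac32|x|$.
\end{example}

\begin{example}(Nonsmooth volatility, nonconvex control set)
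Take the scalar equation $dx=\frac12|u|\,dW$ of \cite[Example 4.2]{LZ}, with
\[
U=\{0\}\cup\{\pm2^{-j}:j\ge1\},\qquad f(0)=0,\qquad f(\pm2^{-j})=-\gamma_j2^{-j},\qquad 0\le\gamma_j\le1 .
\]
Then $\bar u=0$ is optimal for some $h$ satisfying \textbf{(A2)} if and only if $\sum\gamma_j^2<\infty$. Necessity follows from Theorem \ref{onesided}, since $D_1(r)\ge\gamma_j2^{-j}$ for $r\ge2^{-j}$. For sufficiency, let $\Phi$ be the even function with $\Phi(0)=0$ and
\[
\Phi''(y)=8\sum_j\gamma_j2^j\,\one_{\{|y|\le\gamma_j2^{-j}\}} .
\]
It has Lipschitz constant $L=8\sum\gamma_j^2$, and $\frac18u^2\Phi''(y)+|y|\ge-f(u)$ for $u\in U$. By Lemma \ref{verify} below, $\bar u=0$ is optimal for $h(x)=(L+1)|x|$.
\end{example}

\subsection{An Example with Regime-Switching}
\begin{example}(Shortfall minimization with two tariffs)
Let the wealth of an investor follow
\[
dx(t)=\big[\varrho(\alpha(t-))x(t)+\mu(\alpha(t-))u(t)\big]dt+\varsigma(\alpha(t-))u(t)\,dW(t),\qquad U=\R .
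\]
The investor pays the cheaper of two holding fees $f_1,f_2$, both $C^1$ and Lipschitz, and minimizes
\[
\E\Big[\int_0^T\min\{f_1(u(t)),f_2(u(t))\}\,dt+(c-x(T))^+\Big].
\]
The terminal cost is not differentiable and the noise may degenerate. Suppose that $f_1(u_0)=f_2(u_0)$ and $f_1'(u_0)\ne f_2'(u_0)$. The derivatives of the fee at $u_0$ in the directions $\pm1$ add up to $-|f_1'(u_0)-f_2'(u_0)|<0$. By Corollary \ref{corner}, any optimal control satisfies $\bar u(t)\ne u_0$ for a.e.\ $t$, almost surely.
\end{example}

\section{Preliminary Results}
In this section we collect the tools for the proofs. The letters $C$ and $c$ denote positive constants that may change from line to line. We write $B_s$ for the open ball of radius $s$ about the origin, and $\partial_e$ for the derivative along a vector $e$, which need not have unit length.

\subsection{A Cost Estimate}
Let $(\bar x,\bar u)$ be optimal. Let $\pi$ be Lebesgue measure on $[0,T]$ plus a unit mass at $T$, and set
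\[
w_0(t)=K\big(3+2|\bar x(t)|+2|\bar u(t)|\one_{\{t<T\}}\big),\qquad w(t)=w_0(t)+Ke^{KT}\int w_0\,d\pi .
\]
Then $w\in L^2(\mathbb P\otimes\pi)$.

\begin{lemma}\label{costlemma}
Let \textbf{(A1)} and \textbf{(A2)} hold. For an admissible $u$ with $|u-\bar u|\le1$ put
\begin{align*}
M(t)&=\int_0^t\big[\sigma(s,u(s),\alpha(s-))-\sigma(s,\bar u(s),\alpha(s-))\big]dW(s),\\
R(t)&=\int_0^t\big[b(s,\bar x(s),u(s),\alpha(s-))-b(s,\bar x(s),\bar u(s),\alpha(s-))\big]ds,
\end{align*}
and $\Theta=|M|+|R|$. Then, with $C$ depending only on $K$ and $T$,
\[
\E\int_0^T\big[\bar f(t,\bar u(t))-\bar f(t,u(t))\big]dt\le\E\int\big(w\Theta+C\Theta^2\big)d\pi .
\]
\end{lemma}
\begin{proof}
Let $x$ be the state for $u$ and $\xi=x-\bar x$. Since $J(u)\ge J(\bar u)$, \textbf{(A2)} bounds the left side by $\E\int(w_0|\xi|+K|\xi|^2)d\pi$. By \textbf{(A1)}, $|\xi(t)|\le\Theta(t)+K\int_0^t|\xi|\,ds$. Gronwall's inequality gives $|\xi(t)|\le\Theta(t)+Ke^{KT}\int_0^T\Theta\,ds$, and the claim follows by substitution.
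\end{proof}

\subsection{Oscillating Stochastic Integrals}
From now on $Z_1,Z_2,\dots$ are independent standard normal variables, defined on a product extension and independent of $\mathcal F_T$. The following lemma is of a standard type \cite{Roo}, and we include its short proof.

\begin{lemma}\label{stable}
For $N\ge1$ let $\phi_1^N,\dots,\phi_\nu^N$ be $\R^m$-valued previsible processes, all bounded by one constant. Suppose that almost surely, as $N\to\infty$,
\[
\int_0^T\phi_j^N\cdot\psi\,dt\to0\quad\text{for all }\psi\in L^1(0,T;\R^m),\qquad
\int_0^T\phi_j^N\cdot\phi_l^N\,dt\to a_j\one_{\{j=l\}} .
\]
Let $X_j^N=\int_0^T\phi_j^N\cdot dW$. Then for every $\mathcal F_T$-measurable random vector $Y$, the vector $(Y,X_1^N,\dots,X_\nu^N)$ converges in law to $(Y,\sqrt{a_1}Z_1,\dots,\sqrt{a_\nu}Z_\nu)$.
\end{lemma}
\begin{proof}
Fix $\lambda\in\R^\nu$, and put $\phi^N=\sum_j\lambda_j\phi_j^N$ and
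\[
L^N(t)=\exp\Big(\mathrm i\int_0^t\phi^N\cdot dW+\frac12\int_0^t|\phi^N|^2ds\Big).
\]
These martingales are uniformly bounded, and $\E|L^N(t)-L^N(s)|^2\le C|t-s|$. Let $Y'$ be a bounded $\mathcal F_T$-measurable variable, and let $\int_0^T\zeta\cdot dW$ be its projection on the space of stochastic integrals. Then
\[
\E[Y'L^N(T)]=\E Y'+\mathrm i\,\E\int_0^TL^N\phi^N\cdot\zeta\,dt .
\]
Freezing $L^N$ on the intervals of a partition of mesh $\varepsilon$ changes the last term by $O(\sqrt\varepsilon)$, uniformly in $N$. The frozen term tends to zero by the first hypothesis and dominated convergence. Hence $\E[Y'L^N(T)]\to\E Y'$. Take $Y'=\exp(\mathrm i\lambda'\cdot Y-\frac12\sum_j\lambda_j^2a_j)$. The second hypothesis now gives convergence of the joint characteristic functions.
\end{proof}

\subsection{Directional Convexity of Lipschitz Functions}
The next lemma is the source of the exponent $d+1$.

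\begin{lemma}\label{geometry}
Let $\Phi$ be an $L$-Lipschitz function on a Euclidean space $\cE$ of dimension $d$, with $L>0$, and let $\kappa>0$. Let $\cG(r)$ be the supremum of all $g\ge0$ for which there is $e\in\cE$, $|e|\le r$, with
\begin{equation}\label{pde}
\tfrac12\partial_e^2\Phi(y)+\kappa|y|\ge g\qquad\text{in the sense of distributions on }\cE .
\end{equation}
Then, with $C$ depending only on $d$,
\[
\int_0^\infty\Big(\frac{\cG(r)}r\Big)^{d+1}\frac{dr}r\le C(\kappa L)^{(d+1)/2}.
\]
\end{lemma}
\begin{proof}
For $j\in\mathbb Z$ let $K_j$ be the closed convex hull of the essential range of $\nabla\Phi$ on $B_{2^j}$. Then $K_j\subset K_{j+1}\subset\overline{B}_L$, and the support function of $K_j$ is
\[
h_j(\theta)=\operatorname*{ess\,sup}_{|y|<2^j}\partial_\theta\Phi(y).
\]
Put $\varepsilon_j=\max_{|\theta|=1}(h_{j+1}(\theta)-h_j(\theta))\in[0,2L]$. We first show that
\begin{equation}\label{caps}
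\sum_{j\in\mathbb Z}\varepsilon_j^{(d+1)/2}\le CL^{(d+1)/2}.
\end{equation}
Let $\theta$ attain the maximum, and choose $p\in K_{j+1}$ with $p\cdot\theta=h_{j+1}(\theta)$. The cap
\[
\{z:\ |z-p|\le L,\ (z-p)\cdot\theta>L-\varepsilon_j\}
\]
lies in $K_{j+1}+\overline B_L$ and misses $K_j+\overline B_L$. The caps for different $j$ are therefore disjoint subsets of $\overline B_{2L}$. If $\varepsilon_j>0$, the $j$th cap contains a cone of height $\varepsilon_j/2$ over a $(d-1)$-dimensional disc of radius $(L\varepsilon_j/2)^{1/2}$. Its volume is thus at least $cL^{(d-1)/2}\varepsilon_j^{(d+1)/2}$, and \eqref{caps} follows.

Suppose now that $\cG(r)>4\kappa s$, where $s=2^j$. Then \eqref{pde} holds with $g=4\kappa s$ for some $e$ with $|e|\le r$, and necessarily $e\neq0$. For $\theta=e/|e|$ we get $\partial_\theta^2\Phi\ge4\kappa s/r^2$ on $B_{2s}$. By mollifying and integrating along segments,
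\[
\partial_\theta\Phi(y+s\theta)\ge\partial_\theta\Phi(y)+4\kappa s^2/r^2\qquad\text{for a.e. }y\in B_s .
\]
Hence $\varepsilon_j\ge4\kappa s^2/r^2$, that is, $r\ge\rho_j:=2^{j+1}(\kappa/\varepsilon_j)^{1/2}$. Since $\varepsilon_j\le2L$, this also shows that $\cG(r)$ is finite. The set of $r$ with $4\kappa2^j<\cG(r)\le8\kappa2^j$ contributes at most
\[
(8\kappa2^j)^{d+1}\int_{\rho_j}^\infty\frac{dr}{r^{d+2}}=\frac{(16\kappa\varepsilon_j)^{(d+1)/2}}{d+1}
\]
to the integral. Sum over $j$ and use \eqref{caps}.
\end{proof}

\subsection{Martingale Inequalities}
Let $\cV$ be a nonempty countable set and let $e:\cV\to\cE$ be a map into a Euclidean space of dimension $d$. A \emph{strategy with $\nu$ steps} is a sequence of Borel maps $v_j:\R^{j-1}\to\cV$, $1\le j\le\nu$, with finite ranges. We associate with it
\begin{equation}\label{strategy}
\tau=T/\nu,\qquad V_j=v_j(Z_1,\dots,Z_{j-1}),\qquad M_*=\sqrt\tau\sum_{j=1}^\nu e(V_j)Z_j .
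\end{equation}
The strategy is \emph{regular} if each $v_j$ is locally constant at Lebesgue almost every point.

\begin{lemma}\label{bellman}
Let $g:\cV\to\R$ and $C_0>0$. Suppose that for every $\nu$ there are functions $g_1,\dots,g_\nu:\cV\to\R$ with $\sum_jg_j\ge g$ such that
\begin{equation}\label{martineq}
\sum_{j=1}^\nu\E g_j(V_j)\le C_0\,\E|M_*|
\end{equation}
for all regular strategies with $\nu$ steps. Put $g^*(r)=\sup\{g(v)^+:|e(v)|\le r\}$, with $\sup\emptyset=0$. Then $\int_0^\infty(g^*(r)/r)^{d+1}dr/r<\infty$.
\end{lemma}
\begin{proof}
Borel sets can be approximated in Gaussian measure by finite unions of boxes, so \eqref{martineq} holds for all strategies. Let $\cV_\nu$ be nonempty finite sets increasing to $\cV$. Write $P_v\varphi(y)=\E\varphi(y+\sqrt\tau\,e(v)Z_1)$, and define on $\cE$
\[
\varphi_\nu(y)=C_0|y|,\qquad \varphi_{j-1}(y)=\min_{v\in\cV_\nu}\{P_v\varphi_j(y)-g_j(v)\}.
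\]
Each $\varphi_j$ is $C_0$-Lipschitz. Starting at $y=0$ and choosing the first minimizer at each step gives a strategy with $\varphi_0(0)=C_0\E|M_*|-\sum_j\E g_j(V_j)$. Thus $\varphi_0(0)\ge0$ and $\varphi_\nu(y)-\varphi_0(y)\le2C_0|y|$.

The function $\Phi_\nu=\tau\sum_{j=1}^\nu(\varphi_j-\varphi_j(0))$ is $C_0T$-Lipschitz and vanishes at $0$. Adding the inequalities $g_j(v)\le P_v\varphi_j-\varphi_{j-1}$ yields
\begin{equation}\label{discrete}
g(v)\le\tau^{-1}(P_v\Phi_\nu-\Phi_\nu)(y)+2C_0|y|,\qquad v\in\cV_\nu,\ y\in\cE .
\end{equation}
A subsequence of $\Phi_\nu$ converges locally uniformly to a Lipschitz function $\Phi$. For a test function $\psi$ and $e=e(v)$, the heat equation gives
\begin{align*}
\int\psi\,\frac{P_v\Phi_\nu-\Phi_\nu}{\tau}\,dy
&=\frac12\int\partial_e^2\psi(y)\int_0^1\E\Phi_\nu(y+\sqrt{s\tau}\,eZ_1)\,ds\,dy\\
&=\frac12\int\Phi_\nu\,\partial_e^2\psi\,dy+O(\sqrt\tau).
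\end{align*}
Passing to the limit in \eqref{discrete}, we obtain $\frac12\partial_{e(v)}^2\Phi+2C_0|y|\ge g(v)$ for every $v\in\cV$. Lemma \ref{geometry} completes the proof.
\end{proof}

The next lemma goes in the opposite direction, from a function to an inequality.

\begin{lemma}\label{verify}
Let $\sigma:U\to\R^{n\times m}$ be Lipschitz and $G:U\to[0,\infty)$ Borel. Let $\Phi$ be an even convex $L$-Lipschitz function on $\R^n$ such that, for each $u\in U$,
\begin{equation}\label{super}
\tfrac12\tr\big(\sigma(u)\sigma(u)^\intercal\nabla^2\Phi(y)\big)+|y|\ge G(u)
\end{equation}
in the sense of distributions. For each $\lambda>0$ there is a smooth even convex $(L+1)$-Lipschitz function $h_\lambda$ with $h_\lambda(0)=0$ such that, for all admissible $u$ and $x(t)=\int_0^t\sigma(u)\,dW$,
\[
\E\int_0^1(G(u(t))-\lambda)^+dt\le\E h_\lambda(x(1)).
\]
Consequently $\E\int_0^1G(u(t))\,dt\le(L+1)\E|x(1)|$.
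\end{lemma}
\begin{proof}
Convolve $|y|$ and $\Phi$ with an even smooth probability density supported in $B_\lambda$, and subtract the values at $0$. The resulting functions $a_\lambda$ and $\Phi_\lambda$ are even, convex and nonnegative, with bounded first and second derivatives. The constant subtracted from the first is at most $\lambda$. By \eqref{super}, $F(t,y)=ta_\lambda(y)+\Phi_\lambda(y)$ satisfies
\[
F_t+\tfrac12\tr\big(\sigma(u)\sigma(u)^\intercal\nabla^2F\big)\ge(G(u)-\lambda)^+ .
\]
Apply It\^o's formula and put $h_\lambda=F(1,\cdot)$. The last assertion follows from $h_\lambda(y)\le(L+1)|y|$ by letting $\lambda\to0$.
\end{proof}

\subsection{The Extremal Function}
We now show that Lemma \ref{geometry} is sharp. At each scale we add radial convexity in one small cap of directions only. Successive scales use different caps, so that the sphere is covered one layer at a time.

\begin{lemma}\label{extremal}
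There are constants $L,c_*>0$, depending only on $n$, with the following property. Let $\gamma:(0,1]\to(0,\infty)$ be nondecreasing with $\sum_{j\ge0}\gamma(2^{-j})^{n+1}\le1$. Then there are an even convex $L$-Lipschitz function $\Phi$ and an even $1$-Lipschitz function $G\ge0$ on $\R^n$, with $G(0)=0$, such that
\[
\tfrac12\partial_u^2\Phi(y)+|y|\ge G(u)\quad(u\in\R^n),\qquad\max_{|u|\le r}G(u)\ge c_*r\gamma(r)\quad(0<r\le1).
\]
The first inequality holds in the sense of distributions in $y$.
\end{lemma}
\begin{proof}
All constants in this proof depend only on $n$. For $j\ge1$ put $r_j=2^{-j}$, let $\delta_j\le1$ be the power of $2$ with $\delta_j\le\gamma(2r_j)<2\delta_j$, and put $s_j=\delta_jr_j$. Then $\delta_j$ is nonincreasing, $\sum\delta_j^{n+1}\le1$ and $s_{j+1}\le s_j/2$.

\medskip\noindent\emph{Step 1: the caps.}
For $\delta\le1$ take a maximal $\delta$-separated subset of the unit sphere. It has $N_\delta\ge c\delta^{1-n}$ points. Fix a smooth $\zeta:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. To each point $e$ of the subset attach the function
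\[
\theta\mapsto\zeta(|\theta-e|^2/\delta^2)+\zeta(|\theta+e|^2/\delta^2).
\]
These functions have bounded overlap and their sum lies in $[1,C]$. Dividing by the sum gives an even partition of unity. The member with centre $e$ is at least $c$ within distance $\delta$ of $\pm e$. The sum $\beta$ of any subfamily satisfies
\[
|\nabla^2\beta|\le C\delta^{-2},\qquad|\nabla\beta|^2\le C\delta^{-2}\beta ,
\]
where derivatives are taken on the sphere. The second bound follows from the first and from $\beta\ge0$, by Taylor's formula along great circles. When $n=1$, all spherical derivatives and tangential terms are absent.

For each power $\delta$ of $2$, the indices $j$ with $\delta_j=\delta$ form a finite interval of $m_\delta$ integers. Cut it into consecutive blocks of length $N_\delta$, the last one possibly shorter. Within each block, let $\beta_j$ run through the partition of unity and let $e_j$ be the corresponding centre. In a short block, add all unused members to the last $\beta_j$. The $\beta_j$ in any block then sum to $1$. Hence
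\begin{equation}\label{height}
\sum_j\delta_j^2\beta_j=\sum_\delta\delta^2\lceil m_\delta/N_\delta\rceil\le C\sum_j\delta_j^{n+1}+\frac43\le C .
\end{equation}
Complete blocks contribute nothing to a sum of derivatives, so for all $l$ and $j$,
\begin{equation}\label{cancel}
\Big|\sum_{j\le l}\delta_j^2\nabla^2\beta_j\Big|\le C,\qquad\delta_j^2|\nabla\beta_j|^2\le C\beta_j .
\end{equation}

\medskip\noindent\emph{Step 2: the function and its Hessian.}
Let $\psi(z)=z-\log(1+z)$ and $\chi(z)=\psi(z)/z$ for $z>0$. Then $\psi''(z)=(1+z)^{-2}$, the function $\chi$ increases from $0$ to $1$, and $\chi'(z)\le\min\{\frac12,z^{-2}\log(1+z)\}$. Write $y=\rho\theta$ with $|\theta|=1$, put $z_j=\rho/s_j$, and define
\[
\Phi_l(y)=\Lambda\rho+\sum_{j\le l}\delta_j^2\beta_j(\theta)\,s_j\psi(z_j),\qquad\Phi_l(0)=0,
\]
with a constant $\Lambda$ to be chosen. The Hessian of a product $a(\rho)\beta(\theta)$ has radial entry $a''\beta$, mixed entries $(a/\rho)'\nabla\beta$ and tangential block $\rho^{-2}a\nabla^2\beta+\rho^{-1}a'\beta\,\mathrm{Id}$. The radial, mixed and tangential parts of $\rho\nabla^2\Phi_l$ are therefore
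\begin{gather*}
P=\sum_{j\le l}\delta_j^2\beta_j\,z_j\psi''(z_j),\qquad
\mu=\sum_{j\le l}\delta_j^2\,z_j\chi'(z_j)\nabla\beta_j,\\
Q=\Lambda\,\mathrm{Id}+\sum_{j\le l}\delta_j^2\big(\chi(z_j)\nabla^2\beta_j+\psi'(z_j)\beta_j\,\mathrm{Id}\big).
\end{gather*}
The sequence $\chi(z_j)$ is monotone with values in $[0,1]$, and $\psi'\ge0$. Summation by parts and \eqref{cancel} give $Q\ge(\Lambda-C)\mathrm{Id}$. By \eqref{cancel}, the Cauchy-Schwarz inequality and $z_{j+1}\ge2z_j$,
\[
|\mu|^2\le CP\sum_j\frac{z_j\chi'(z_j)^2}{\psi''(z_j)}\le CP\sum_j\min\{z_j,z_j^{-1/2}\}\le C_1P .
\]
Thus $2|a\,\mu\cdot\xi|\le\frac12Pa^2+2C_1|\xi|^2$ for real $a$ and tangential $\xi$. Fixing $\Lambda$ large, we obtain for every unit vector $e$ and every $y\ne0$
\begin{equation}\label{hess}
\rho\,\partial_e^2\Phi_l(y)\ge\tfrac12P\,(e\cdot\theta)^2+1-(e\cdot\theta)^2 .
\end{equation}

It follows that $\Phi_l$ is convex. For $n\ge2$ it is convex on lines that miss the origin, hence on all lines by continuity. For $n=1$ it is even, and convex and increasing on $(0,\infty)$. By \eqref{height}, $\Phi_l$ increases to an even convex function $\Phi$ with $0\le\Phi(y)\le L|y|$. A convex function with this bound is $L$-Lipschitz.

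\medskip\noindent\emph{Step 3: the function $G$.}
Let $j\le l$, $0<\rho\le s_j$ and $|u-r_je_j|\le s_j/4$. Then $|u|\ge\frac34r_j$, and $e=u/|u|$ satisfies $|e-e_j|\le\delta_j/2$. If $\theta$ is within $\delta_j$ of $e_j$ or $-e_j$, then $\beta_j(\theta)\ge c$ and $z_j\le1$, so $P\ge c\delta_j^2\rho/s_j$. Otherwise $|\theta\pm e|\ge\delta_j/2$ for both signs, and
\[
1-(e\cdot\theta)^2=\tfrac14|\theta-e|^2|\theta+e|^2\ge\delta_j^2/8 .
\]
In both cases \eqref{hess} gives $\partial_e^2\Phi_l(y)\ge c\delta_j^2/s_j$. Since $r_j^2\delta_j^2=s_j^2$, there is $c_0\in(0,\frac14]$ with $\frac12\partial_u^2\Phi_l(y)\ge c_0s_j$. For $\rho>s_j$ we have $|y|\ge c_0s_j$ and $\partial_u^2\Phi_l\ge0$. Hence
\[
\tfrac12\partial_u^2\Phi_l(y)+|y|\ge c_0s_j\qquad\text{for all }y\neq0 .
\]
By convexity this holds in the sense of distributions on $\R^n$, and it passes to the limit $\Phi$. It is unchanged when $u$ is replaced by $-u$. The first inequality of the lemma therefore holds for
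\[
G(u)=\sup_{j\ge1}\ \max_{\pm}\ \big(c_0s_j-|u\pm r_je_j|\big)^+ .
\]
This function is even and $1$-Lipschitz, and $G(0)=0$. If $r_j<r\le2r_j$, then $G(r_je_j)\ge c_0\delta_jr_j\ge c_0r\gamma(r)/4$. This gives the second inequality with $c_*=c_0/4$.
\end{proof}

\begin{remark}\label{martingale}
Let $W$ be scalar and let $\gamma$ be positive and nondecreasing. There is a Borel function $G\ge0$ on $\R^n$, with $\sup_{|u|\le r}G(u)\ge r\gamma(r)$ for small $r$, such that
\[
\E\int_0^1G(u(t))\,dt\le C\,\E\Big|\int_0^1u(t)\,dW(t)\Big|
\]
for some $C$ and all bounded previsible $u$, if and only if $\int_0^1\gamma^{n+1}dr/r<\infty$. Necessity is Lemma \ref{bellman} with $e(v)=v$, $g_j=\tau G$, and a countable $\cV$ on which $G$ has the same supremum in each closed ball of rational radius about $0$. Sufficiency follows from Lemmas \ref{extremal} and \ref{verify} applied to a small multiple of $\gamma$.
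\end{remark}

\section{Proof of the Main Theorems}
\subsection{Proof of Theorem \ref{main}}
We verify the hypothesis of Lemma \ref{bellman}. A strategy that gains much at small $L^1$ cost is active mainly on rare events, and these must not be correlated with the optimal pair. We achieve this by driving the strategy with a noise created by oscillation.

Let $\cV$ be a countable dense subset of $\{v:0<|v|\le r_0,\ S_iv\in\cR(\cE)\}$. If this set is empty, then $D=0$. For $v\in\cV$ write $S_iv=e(v)\eta(v)^\intercal$ with $e(v)\in\cE$ and $|\eta(v)|=1$, so that $|e(v)|\le C|v|$. On the previsible set $A$, the function $\Delta(t,\cdot)$ is even, vanishes at $0$, and by \textbf{(A2)} satisfies
\begin{equation}\label{DeltaLip}
|\Delta(t,v)-\Delta(t,v')|\le2w(t)|v-v'|,\qquad|v|,|v'|\le r_0 .
\end{equation}
Fix $\nu$ and a regular strategy, with the notation \eqref{strategy}.

\medskip\noindent\emph{Step 1: the clock.}
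Put $a(t)=\int_0^t\one_A\,ds$ and
\[
A_j=A\cap\{(j-1)\tau<a(t)\le j\tau\},\qquad a_j(t)=\int_0^t\one_{A_j}ds=\min\{(a(t)-(j-1)\tau)^+,\tau\}.
\]
The sets $A_1,\dots,A_\nu$ are previsible and partition $A$ up to a null set. Let $T_j=\inf\{t:a(t)>(j-1)\tau\}\wedge T$. Then $A_j$ lies in $(T_j,T]$, while $A_1,\dots,A_{j-1}$ lie in $[0,T_j]$. Also,
\begin{equation}\label{full}
a_j(t)>0\quad\Longrightarrow\quad t>T_j\ \text{ and }\ a_1(t)=\dots=a_{j-1}(t)=\tau .
\end{equation}

\medskip\noindent\emph{Step 2: the perturbed controls.}
For $\vartheta\in(0,1]$ let $\kappa_\vartheta$ be the $1$-periodic function equal to $\vartheta^{-1/2}$ on $[0,\vartheta/2)$, to $-\vartheta^{-1/2}$ on $[\vartheta/2,\vartheta)$, and to $0$ on $[\vartheta,1)$. It has mean zero and mean square one. On $A$ define
\[
\vartheta(t,v)=\begin{cases}1,&\Delta(t,v)\ge0,\\ |v|^2/r_0^2,&\Delta(t,v)<0,\end{cases}
\qquad c^N(t,v)=\kappa_{\vartheta(t,v)}(Nt).
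\]
Thus, when the increment $v$ is unfavourable, we produce the same variance with an increment of size $r_0$ used for a small fraction of the time. Define recursively
\begin{gather*}
V_j^N=v_j\big(X_1^N(T)/\sqrt\tau,\dots,X_{j-1}^N(T)/\sqrt\tau\big),\\
\phi_j^N(t)=\one_{A_j}c^N(t,V_j^N)\,\eta(V_j^N),\qquad X_j^N(t)=\int_0^t\phi_j^N\cdot dW .
\end{gather*}
The variable $V_j^N$ is $\mathcal F_{T_j}$-measurable, so $\phi_j^N$ is previsible. Since $|c^N(t,v)v|\le r_0$, the two controls
\[
u^{N,\pm}(t)=\bar u(t)\pm\sum_j\one_{A_j}c^N(t,V_j^N)V_j^N
\]
are admissible. By \textbf{(A3)}, the processes $M$ and $R$ of Lemma \ref{costlemma} for these controls are $\pm M^N$ and $\pm R^N$, where
\[
M^N(t)=\sum_je(V_j^N)X_j^N(t),\qquad R^N(t)=\sum_j\int_0^t\one_{A_j}c^N(s,V_j^N)\,b_1(s,\bar x(s),i)V_j^N\,ds .
\]
Adding the two inequalities from that lemma, with $\Theta^N=|M^N|+|R^N|$, gives
\begin{equation}\label{prelimit}
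\sum_j\E\int_0^T\one_{A_j}\Delta\big(t,c^N(t,V_j^N)V_j^N\big)dt\le2\E\int\big(w\Theta^N+C(\Theta^N)^2\big)d\pi .
\end{equation}

\medskip\noindent\emph{Step 3: the limit of the right side.}
If $\kappa$ is bounded and $1$-periodic and $\psi\in L^1$, then $\int\kappa(Nt)\psi(t)\,dt\to\int_0^1\kappa\cdot\int\psi$. The strategy takes finitely many values $v$, and each $\vartheta(\cdot,v)$ takes at most two values. We may therefore apply this fact pathwise, uniformly over the possible values of $V_j^N$. It shows that $R^N(t)\to0$ boundedly for every $t$. It also shows that the processes $\phi_j^N\one_{[0,t]}$ satisfy the hypotheses of Lemma \ref{stable}, with limits $a_j(t)$. Hence, jointly with any $\mathcal F_T$-measurable vector,
\begin{equation}\label{joint}
\big(X_j^N(t)\big)_{j\le\nu}\longrightarrow\big(\sqrt{a_j(t)}\,Z_j\big)_{j\le\nu}\qquad\text{in law}.
\end{equation}

The $j$th term of $M^N(t)$ vanishes on $\{a_j(t)=0\}$. On the complement, \eqref{full} shows that the arguments of $v_j$ are $X_l^N(t)/\sqrt\tau$, $l<j$, and that their limits in \eqref{joint} are $Z_1,\dots,Z_{j-1}$. As the strategy is regular, the continuous mapping theorem shows that $(w(t),M^N(t))$ converges in law to $(w(t),M^\infty(t))$, where
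\[
M^\infty(t)=\sum_je(V_j)\sqrt{a_j(t)}\,Z_j .
\]
Realize the variables $\sqrt\tau Z_j$ as increments of a Brownian motion independent of $\mathcal F_T$. Then $M_*$ is the value at time $T$ of a stochastic integral with respect to it. Given $\mathcal F_T$, the variable $M^\infty(t)$ has the law of that martingale at time $a(t)\le T$. Consequently
\[
\E\big[w(t)|M^\infty(t)|\big]\le\E w(t)\cdot\E|M_*|,\qquad\E|M^\infty(t)|^2\le\E|M_*|^2=\tau\sum_j\E|e(V_j)|^2 .
\]
The variables $M^N(t)$ are bounded in $L^4$, uniformly in $N$ and $t$. This gives uniform integrability for $\pi$-a.e.\ $t$ and allows dominated convergence in $t$. The upper limit of the right side of \eqref{prelimit} is thus at most
\begin{equation}\label{rhs}
C_0\E|M_*|+C_0\tau\sum_j\E|e(V_j)|^2,
\end{equation}
where $C_0$ depends only on $K$, $T$ and $\E\int w\,d\pi$. In particular, it does not depend on $\nu$ or on the strategy.

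\medskip\noindent\emph{Step 4: the limit of the left side.}
Fix $v\in\cV$. Periodic averaging, the evenness of $\Delta$ and \eqref{DeltaLip} give, almost surely and in $L^1$,
\[
\int_0^T\one_{A_j}\Delta(t,c^N(t,v)v)\,dt\longrightarrow\Gamma_j(v):=\int_0^T\one_{A_j}\,\vartheta(t,v)\,\Delta\big(t,\vartheta(t,v)^{-1/2}v\big)dt .
\]
The variable $\Gamma_j(v)$ is $\mathcal F_T$-measurable and vanishes on $\{a_j(T)=0\}$. By \eqref{joint}, \eqref{full} and regularity,
\[
\E\big[\Gamma_j(v)\one_{\{V_j^N=v\}}\big]\longrightarrow\E\Gamma_j(v)\cdot\mathbb P(V_j=v).
\]
Sum over $j$ and $v$ and compare with \eqref{rhs}. We obtain \eqref{martineq} for the functions
\[
g_j(v)=\E\Gamma_j(v)-C_0\tau|e(v)|^2 ,
\]
which do not depend on the strategy. By the definition of $\vartheta$ and \eqref{DeltaLip},
\[
\sum_jg_j(v)\ge g(v):=\E\int_0^T\one_A\Delta(t,v)^+dt-C|v|^2,
\]
with $C$ independent of $\nu$ and $v$. Lemma \ref{bellman} now applies. By \eqref{DeltaLip} and the density of $\cV$, we have $D(r)\le g^*(Cr)+Cr^2$, and \eqref{test} follows. \qed

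\subsection{Proof of Corollary \ref{corner}}
Take $\cE=\R^n$ and fix $i$ and $r_0$. Since $D$ is nondecreasing, \eqref{test} implies $D(r)/r\to0$. Let $\Delta^*(t,r)\ge0$ be the maximum of $\Delta(t,v)$ over $|v|\le r$ with $\rank S_iv\le1$. Choose a finite $\varepsilon$-net, with $N_\varepsilon$ points, in $\{|v|\le1:\rank S_iv\le1\}$. By \eqref{DeltaLip},
\[
\frac1r\,\E\int_0^T\one_A\Delta^*(t,r)\,dt\le N_\varepsilon\frac{D(r)}r+2\varepsilon\,\E\int_0^Tw\,dt .
\]
The left side thus tends to zero, and $\Delta^*(t,r)/r\to0$ almost everywhere on $A$ along some sequence $r\to0$. At such a point, the limit of $\Delta(t,rv)/r$ is nonpositive whenever it exists and $\rank S_iv\le1$. By \eqref{Delta} this is the assertion. Finally let $i$ range over $I$ and $r_0$ over $1,\frac12,\frac13,\dots$ \qed

\subsection{Proof of Theorem \ref{onesided}}
No oscillation is needed here, because the optimal pair does not use the noise in regime $i$. Put $A=\{\alpha(t-)=i\}$, and let $\mathcal H$ be the completed $\sigma$-field generated by $\alpha$ and the process $\int_0^\cdot\one_{A^c}dW$. The processes $\bar u$, $\bar x$ and $w$ are $\mathcal H$-measurable. Given $\mathcal H$, the process $\int_0^\cdot\one_A\,dW$ is a Gaussian martingale with covariance $a(t)\,\mathrm{Id}$, where $a(t)=\int_0^t\one_A\,ds$.

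Let $\cV$ be a countable dense subset of $\{v\in U:|v-u_*|\le1,\ \sigma_i(v)\in\cR(\cE)\}$. Write $\sigma_i(v)=e(v)\eta(v)^\intercal$ with $|\eta(v)|=1$, so that $|e(v)|\le K|v-u_*|$. Fix a strategy, define $A_j$ and $a_j$ as in Step 1 above, and set recursively
\[
\widehat V_j=v_j\big(X_1(T)/\sqrt\tau,\dots,X_{j-1}(T)/\sqrt\tau\big),\qquad X_j(t)=\int_0^t\one_{A_j}\eta(\widehat V_j)\cdot dW .
\]
Given $\mathcal H$, the variables $X_1(t),\dots,X_\nu(t)$ are independent centred normals with variances $a_j(t)$.

Apply Lemma \ref{costlemma} to the control equal to $\widehat V_j$ on $A_j$ and to $\bar u$ elsewhere. Then $R=0$, and by \eqref{full} the variable $M(t)$ has the same law as $M^\infty(t)$ given $\mathcal H$. As in Step 3, the right side of that lemma is bounded by \eqref{rhs}. By \eqref{full} again, its left side equals $\sum_j\sum_v\E\Gamma_j(v)\,\mathbb P(V_j=v)$, where now
\[
\Gamma_j(v)=\int_0^T\one_{A_j}\big[\bar f(t,u_*)-\bar f(t,v)\big]dt .
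\]
So \eqref{martineq} holds with $g_j(v)=\E\Gamma_j(v)-C_0\tau|e(v)|^2$, and $g=\sum_jg_j$ does not depend on $\nu$. By continuity and density, $D_1(r)\le g^*(2Kr)+Cr^2$. Lemma \ref{bellman} gives the result. \qed

\subsection{Proof of Theorem \ref{sharp}}
\emph{Case (a).} The hypothesis gives $\sum_j\gamma(2^{-j})^{n+1}<\infty$ and $\gamma(0+)=0$. By dominated convergence we can choose $1\ge\rho_1>\rho_2>\cdots\to0$ such that each function
\[
\gamma_l(r)=2^l\gamma(\min\{r,\rho_l\}),\qquad l\ge1,
\]
satisfies the hypothesis of Lemma \ref{extremal}. Let $G_l$ be the function that this lemma provides for $\gamma_l$. Let $h_l$ be the corresponding function from Lemma \ref{verify}, with $\sigma(u)=u$ and $\lambda=\lambda_l:=c_*\rho_{l+1}\gamma(\rho_{l+1})$. Define
\[
G=\frac2{c_*}\sum_{l\ge1}2^{-l}(G_l-\lambda_l)^+,\qquad h(x)=|x|^2+\frac2{c_*}\sum_{l\ge1}2^{-l}h_l(x).
\]
The function $G$ is even, Lipschitz and nonnegative, and $G(0)=0$. The gradients of the $h_l$ are bounded by $L+1$, so $h$ is even, convex and $C^1$, and it satisfies \textbf{(A2)}. For $\rho_{l+1}<r\le\rho_l$,
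\[
\max_{|u|\le r}G(u)\ge\frac2{c_*}\,2^{-l}\big(c_*2^lr\gamma(r)-c_*r\gamma(r)\big)\ge r\gamma(r),
\]
which proves \eqref{rate}. Summing the inequalities of Lemma \ref{verify} gives
\[
J(u)\ge\E|x(1)|^2=\E\int_0^1|u(t)|^2dt
\]
for every admissible $u$. Since $J(0)=0$, the control $\bar u=0$ is the unique minimizer.

\medskip\noindent\emph{Case (b).} Let $s>0$ be the second largest singular value of $S$, and put $\Phi(y)=|y|/(2s^2)$. For $y=\rho\theta\ne0$,
\[
\tfrac12u^2\tr\big(SS^\intercal\nabla^2\Phi(y)\big)+|y|=\frac{u^2(|S|^2-|S^\intercal\theta|^2)}{4s^2\rho}+\rho\ge\frac{u^2}{4\rho}+\rho\ge|u| .
\]
By convexity, \eqref{super} holds with $G(u)=|u|$. Lemma \ref{verify} gives
\[
\E\int_0^1|u(t)|\,dt\le\Big(1+\frac1{2s^2}\Big)\E|x(1)| .
\]
This proves the last assertion of the theorem, with $h(x)=(1+\frac1{2s^2})|x|+|x|^2$.

For a $C^1$ terminal cost, choose $\rho_l\downarrow0$ with $\gamma(\rho_l)\le2^{-l-1}$. Let $h_l$ be given by Lemma \ref{verify} with $\lambda=\rho_{l+1}/2$, and put
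\[
G(u)=\sum_{l\ge1}2^{-l}\big(|u|-\rho_{l+1}/2\big)^+,\qquad h(x)=|x|^2+\sum_{l\ge1}2^{-l}h_l(x).
\]
For $\rho_{l+1}<r\le\rho_l$ we have $G(r)\ge2^{-l-1}r\ge r\gamma(r)$. As before, $J(u)\ge\E|x(1)|^2=|S|^2\,\E\int_0^1u^2dt$, so $\bar u=0$ is the unique minimizer. \qed

\section{Conclusion}
For control-affine regime-switching diffusions satisfying \textbf{(A1)}--\textbf{(A3)}, we have found how much concavity can be added to the weak SMP when no derivative in the state is assumed. At interior values of an optimal control, and along increments of rank one, the mean nonconcavity of the Hamiltonian satisfies \eqref{test} with exponent $n+1$. Every monotone rate compatible with this condition occurs, even with a convex $C^1$ terminal cost, and no such rate holds along increments of higher rank. Our proofs use that the volatility does not depend on the state and that the supremum over increments is taken outside the expectation. We do not know the sharp bounds when either restriction is removed.

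\begin{thebibliography}{99}
\bibitem{BDM} K. Bahlali, B. Djehiche and B. Mezerdi, On the stochastic maximum principle in optimal control of degenerate diffusions with Lipschitz coefficients, \emph{Appl. Math. Optim.} 56 (2007), 364--378.
\bibitem{BB} R. Bonalli and B. Bonnet, First-order Pontryagin maximum principle for risk-averse stochastic optimal control problems, arXiv:2204.03036.
\bibitem{BI} E. M. Bronshtein and L. D. Ivanov, The approximation of convex sets by polyhedra, \emph{Siberian Math. J.} 16 (1975), 852--853.
\bibitem{Bur} D. L. Burkholder, Boundary value problems and sharp inequalities for martingale transforms, \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{Don} C. Donnelly, Sufficient stochastic maximum principle in a regime-switching diffusion model, \emph{Appl. Math. Optim.} 64 (2011), 155--169.
\bibitem{Dud} R. M. Dudley, Metric entropy of some classes of sets with differentiable boundaries, \emph{J. Approx. Theory} 10 (1974), 227--236.
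\bibitem{ENJ} N. El Karoui, D. Huu Nguyen and M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, \emph{Stochastics} 20 (1987), 169--219.
\bibitem{FZZ} H. Frankowska, H. Zhang and X. Zhang, First and second order necessary conditions for stochastic optimal controls, \emph{J. Differential Equations} 262 (2017), 3689--3736; arXiv:1603.08274.
\bibitem{GS} R. K. Getoor and M. J. Sharpe, Conformal martingales, \emph{Invent. Math.} 16 (1972), 271--308.
\bibitem{Gol} A. A. Goldstein, Optimization of Lipschitz continuous functions, \emph{Math. Programming} 13 (1977), 14--22.
\bibitem{KK} B. Kirchheim and J. Kristensen, On rank one convex functions that are homogeneous of degree one, \emph{Arch. Ration. Mech. Anal.} 221 (2016), 527--558.
\bibitem{LZ} Y. Li and H. Zheng, Weak necessary and sufficient stochastic maximum principle for Markovian regime-switching diffusion models, \emph{Appl. Math. Optim.} 71 (2015), 39--77; arXiv:1210.0371.
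\bibitem{MT} O. Menoukeu-Pamen and L. Tangpi, Maximum principle for stochastic control of SDEs with measurable drifts, arXiv:2101.06205.
\bibitem{Mez} B. Mezerdi, Necessary conditions for optimality for a diffusion with a non-smooth drift, \emph{Stochastics} 24 (1988), 305--326.
\bibitem{Orn} D. Ornstein, A non-inequality for differential operators in the $L_1$ norm, \emph{Arch. Ration. Mech. Anal.} 11 (1962), 40--49.
\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.
\bibitem{Roo} H. Rootz\'en, Limit distributions for the error in approximations of stochastic integrals, \emph{Ann. Probab.} 8 (1980), 241--251.
\bibitem{SZ} E. M. Stein and A. Zygmund, On the differentiability of functions, \emph{Studia Math.} 23 (1964), 247--283.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.
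\end{thebibliography}

\end{document}
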